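\documentclass[english]{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vph}{\varphi}
\newcommand{\rra}{\rightarrow}
\newcommand{\EX}{\mathit{EX}}
\newcommand{\dn}{{\downarrow}}

\title{A Trichotomy for Epistemic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Epistemic specifications, proposed by Gelfond in 1991, let a logic
program refer to what holds in all of its own models. Truszczy\'nski
proved that it is $\Sigma_3^P$-complete to decide whether a finite
propositional specification has an epistemic stable model. We extend
this theorem to a classification by the graph of dependencies among
modal atoms. It covers every class of graphs closed under taking
subgraphs and contracting vertices of in-degree one. If the class
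contains one of two explicit families of graphs, the problem restricted
to the class is $\Sigma_3^P$-complete. If it contains neither, but
contains one of three further families, the problem is
$\Delta_3^P$-complete. In all other cases, the problem can be solved in
polynomial time with polylogarithmically many calls to a
$\Sigma_2^P$-oracle. The same trichotomy holds, one level lower, for
non-disjunctive programs, for epistemic models and for epistemic
supported models.
\end{abstract}

\section{Introduction}

In the early 1990s, Gelfond added to disjunctive logic programs a modal
operator $K$, with $K\vph$ saying that $\vph$ holds in all answer sets
\cite{Gelfond91}. Two decades later, Truszczy\'nski gave these
\emph{epistemic specifications} a two-valued formulation and found their
complexity \cite{tr11}. The existence of an epistemic stable model is
$\Sigma_3^P$-complete, both for programs and for arbitrary theories. The
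problem is $\Sigma_2^P$-complete for non-disjunctive programs, and also
when supported or classical models take the place of stable ones.

These results have since been developed in several directions. Shen and
Eiter studied the complexity of a different semantics \cite{se16}, and
Eiter et al.\ treated non-ground programs and counting problems
\cite{efhw24}. Running times in terms of treewidth were obtained by
Hecher et al.\ \cite{hmw20} and by Fandinno and Hecher \cite{fh23}. It
is also known that programs with no recursion through $K$ can be
evaluated layer by layer \cite{cff21}, as can stratified autoepistemic
theories \cite{nr94}. None of this work tells us exactly \emph{which}
patterns of dependence among modal atoms make the operator $K$ cost a
full level of the polynomial hierarchy.

We answer that question for finite propositional theories under the
semantics of \cite{tr11}. We attach to a theory a directed graph on its
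modal atoms, and restrict the input to theories whose graphs lie in a
class $\cC$. We assume only that $\cC$ is closed under subgraphs and
under contracting vertices of in-degree one. For epistemic stable models
there are three possibilities (Theorem~\ref{thm:main}).
\begin{enumerate}
\item If $\cC$ contains all \emph{looped stars} or all \emph{cylinders},
the existence problem is $\Sigma_3^P$-complete.
\item Otherwise, if $\cC$ contains all transitive tournaments, or all
\emph{cascades} of one of two kinds, it is $\Delta_3^P$-complete.
\item Otherwise, it can be solved in polynomial time with $O(\log^d n)$
calls to a $\Sigma_2^P$-oracle, where $d$ depends only on $\cC$.
\end{enumerate}
The same five families govern the other cases studied in \cite{tr11},
one level lower. All the completeness theorems of that paper correspond
to one choice of $\cC$, the class of all graphs. We also show that, for
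every $d$, some class of the third type is hard for computations with
$O(\log^d n)$ oracle calls.

The closest results come from outside logic programming. Gottlob showed
that a tree of dependent NP queries can be evaluated with $O(\log n)$
queries \cite{go95}. Gharibian and Rudolph extended this to acyclic query
graphs of bounded separator number, and asked about further classes of
graphs \cite{gr22}. Where these results apply, they give a better bound
than our third case. However, they provide sufficient conditions only,
and do not allow cycles. Kosub proved P versus NP-complete dichotomies
for fixed points of ordinary Boolean networks on minor-closed classes of
undirected graphs, where stars already appear as a source of hardness
\cite{ko08}.

The algorithms we use are simple. Most of the work goes into showing
that they apply whenever the five families are absent. For that, we rely
on the theorem of Reed et al.\ on packing directed cycles \cite{rrst96}.
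We also borrow from that paper, and from the proof of the directed grid
theorem \cite{kk15}, the idea of extracting grids from edge-minimal
systems of paths. Our lower bounds pass information across such grids by
addition modulo 2, as is done in network coding \cite{acly00}.

\section{Epistemic Specifications}

We follow \cite{tr11}. Formulas are built from atoms and $\bot$ by means
of $\land$, $\lor$, $\rra$ and $K$. We write $\neg\vph$ for
$\vph\rra\bot$, and $\top$ for $\neg\bot$. A formula $K\vph$ is a
\emph{modal atom}, and a \emph{theory} is a finite set of formulas. A
\emph{program} is a theory consisting of rules
\[
E_1\land\ldots\land E_s\land L_1\land\ldots\land L_m\rra
A_1\lor\ldots\lor A_l,
\]
where each $E_i$ is $K\vph$ or $\neg K\vph$ with $\vph$ free of $K$, the
$L_i$ are literals, and the $A_i$ are atoms. The empty disjunction is
$\bot$. A program is \emph{non-disjunctive} if $l\leq 1$ in every rule.

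Let $\cS$ assign to a $K$-free theory its classical models, its stable
models \cite{fer05}, or its supported models \cite{tr10}. We restrict
interpretations to the atoms under consideration, which does not affect
the existence problem. A nonempty set $\cA$ of interpretations satisfies
$K\vph$ if $\vph$ holds in all its members, with nested modal atoms again
evaluated in $\cA$. The reduct $T^\cA$ of a theory $T$ results from
replacing every maximal modal atom with its truth value in $\cA$. We
call $\cA$ an \emph{epistemic $\cS$-model} of $T$ if $\cA=\cS(T^\cA)$.

Throughout the paper we fix a semantics $\cS$ and a type of input:
theories, programs or non-disjunctive programs. We set $r=2$ for stable
models of theories or programs, and $r=1$ in all other cases. Two
standard properties of $K$-free inputs will be needed.
\begin{description}
\item[(S1)] Testing whether $W\in\cS(Q)$ is in P if $r=1$, and in coNP
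if $r=2$.
\item[(S2)] If $Q_1$ and $Q_2$ are theories over disjoint sets of atoms,
then $\cS(Q_1\cup Q_2)$ consists of the sets $W_1\cup W_2$, where
$W_1\in\cS(Q_1)$ and $W_2\in\cS(Q_2)$.
\end{description}
Both are evident for classical models. Stable and supported models are
minimal models of reducts computed formula by formula, which gives (S2)
and the coNP bound. Minimality is easy to test when the reduct is Horn
(stable models of non-disjunctive programs) or monotone (supported
models).

\section{Epistemic Specifications --- a Graph Perspective}

Graphs in this paper are finite and directed. They may have loops, but
no parallel edges. We write $N(v)$ for the set of in-neighbors of a
vertex $v$.

An atom or a modal atom is \emph{outer} in a formula if it has an
occurrence there outside the scope of any $K$. The \emph{modules} of a
theory $T$ are the classes of the finest partition of its atoms in which
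the outer atoms of each formula of $T$ lie in one class.

\begin{definition}
The vertices of the \emph{dependency graph} $G(T)$ are the modal atoms
occurring in $T$, nested ones included. There is an edge from $u$ to
$K\vph$ if $u$ is outer in $\vph$, or is outer in a formula of $T$ that
has an outer atom in the same module as some outer atom of $\vph$.
\end{definition}

For instance, the rule $Ky\rra y$ produces a loop. On the other hand,
consider the following variant of Gelfond's scholarship example:
\begin{quote}
$\mathit{fair}\lor\mathit{high}$\\
$\mathit{high}\rra\mathit{eligible}$\\
$\neg K\mathit{eligible}\rra\mathit{interview}$\\
$K\mathit{interview}\rra\mathit{appointment}$.
\end{quote}
Its graph is a single edge from $K\mathit{eligible}$ to
$K\mathit{interview}$. More generally, the epistemically stratified
programs of \cite{cff21} have acyclic graphs.

It is convenient to separate the graph from the logic. A
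\emph{$\Sigma_r$-condition} is a Boolean circuit with some inputs free
and the others bound by $r$ alternating blocks of quantifiers, the first
one existential. A \emph{$\Pi_r$-condition} is the negation of such a
condition.

\begin{definition}
A \emph{network} on a graph with the vertex set $V$ consists of a
$\Pi_r$-condition $f_v$ in the variables $x_u$, $u\in N(v)$, for each
$v\in V$, and of a $\Sigma_r$-condition $g$ in the variables $x_u$,
$u\in V$. A \emph{solution} is an assignment $x\in\{0,1\}^V$ that
satisfies $g$ and all the equations $x_v=f_v(x|_{N(v)})$.
\end{definition}

The next result refines the description of epistemic models by
partitions of modal atoms given in \cite{tr11}.

\begin{proposition}
\label{prop:net}
One can compute in polynomial time
\begin{enumerate}
\item from an input $T$, a network on $G(T)$, and
\item from a network on $G$, a program $T$, non-disjunctive if $r=1$,
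with $G(T)$ isomorphic to a subgraph of $G$,
\end{enumerate}
so that $T$ has an epistemic $\cS$-model if and only if the network has
a solution.
\end{proposition}
Proof: For an assignment $x$ to the modal atoms of $T$, let $T^x$ and
$\vph^x$ be obtained by replacing maximal modal atoms with their values.
Then $T$ has an epistemic $\cS$-model if and only if some $x$ satisfies
the following condition:
\begin{description}
\item[$(*)$] $\cS(T^x)\neq\emptyset$ and, for every $v=K\vph$, we have
$x_v=1$ exactly when $\vph^x$ holds in all members of $\cS(T^x)$.
\end{description}
Indeed, the truth values in an epistemic $\cS$-model satisfy $(*)$.
Conversely, under $(*)$, induction on the depth of nesting shows that $x$
lists the truth values in $\cS(T^x)$.

(1) Let $g(x)$ say that $\cS(T^x)\neq\emptyset$. For $v=K\vph$, let
$f_v(\beta)$ say that for every $x$ extending $\beta$, $\vph^x$ holds in
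all members of $\cS(T^x)$. By (S1), these are conditions of the required
form. By (S2), as long as $\cS(T^x)\neq\emptyset$, the restrictions of
its members to the modules of the outer atoms of $\vph$ depend only on
$x|_{N(v)}$. So does $\vph^x$. Hence, the solutions are the assignments
satisfying $(*)$.

(2) For a $\Sigma_r$-condition $\theta$ we build a program $Q_\theta$
with fresh outer atoms such that $\cS(Q_\theta^x)\neq\emptyset$ exactly
when $\theta(x)$ holds. A free variable $x_u$ is always written as
$Kq_u$, and its negation as $\neg Kq_u$.

If $r=1$, we bring $\theta$ to the form $\exists Y\,\Theta$ with $\Theta$
in CNF. We take the rules $\neg y\rra y'$ and $\neg y'\rra y$, for
$y\in Y$, and write each clause as a rule with the head $\bot$. If
$r=2$, we bring $\theta$ to the form $\exists Y\forall Z\,\Theta$ with
$\Theta$ in DNF, and use the encoding of Eiter and Gottlob \cite{eg95}.
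It consists of $a\lor a'$ for $a\in Y\cup Z$, of $w\rra z$ and
$w\rra z'$ for $z\in Z$, of $\neg w\rra\bot$, and of $D'\rra w$ for each
disjunct $D$ of $\Theta$. Here $D'$ is $D$ with $\neg a$ replaced by
$a'$, for $a\in Y\cup Z$.

For each vertex $v$, we add a fresh atom $p_v$ to all rule bodies of
$Q_{\neg f_v}$, and then add the rules $\neg p_v\rra q_v$ and
$\neg q_v\rra p_v$. For every $x$, the reduct of the resulting program
has the $\cS$-model $\{q_v\}$. It has an $\cS$-model without $q_v$
exactly when $f_v$ is false at $x$. Let $T$ be the union of these
programs, of $Q_g$, and of the vacuous rules
$Kq_v\land\neg Kq_v\rra\bot$, which ensure that every $Kq_v$ occurs.
An edge from $Kq_u$ to $Kq_v$ can arise only if $u\in N(v)$. By (S2),
condition $(*)$ holds exactly for the solutions. \hfill$\Box$

\smallskip
Suppose that $v$ has exactly one in-neighbor $u$, and $u\neq v$. To
\emph{contract} $v$ is to delete it, replacing each edge $(v,w)$ with
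$(u,w)$. Intuitively, whatever consulted $v$ now consults the only modal
atom on which $v$ depended. In this paper, a \emph{minor} of a graph is
any graph obtained from it, up to isomorphism, by such contractions and
by deleting vertices and edges. A class is \emph{closed} if it contains
all minors of its members. Examples are the acyclic graphs, the graphs
of in-degree at most $b$, the graphs that become acyclic after deleting
at most $b$ vertices, and the graphs whose underlying undirected graph
belongs to a class that is minor-closed in the usual sense.

We now define the five families.
\begin{enumerate}
\item The \emph{looped star} $L_k$ has vertices $a_1,\ldots,a_k$ and
$o$, and edges $(a_i,a_i)$ and $(a_i,o)$.
\item The \emph{cylinder} $Z_k$ has a vertex $o$ and vertices $(i,c)$,
where $1\leq i\leq k$ and $c\in\mathbb{Z}_k$. From $(i,c)$, one edge
leads to $(i,c+1)$. Another leads to $(i+1,c)$ if $i<k$, and to $o$ if
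$i=k$.
\item The \emph{transitive tournament} $D_k^0$ has vertices
$h_1,\ldots,h_k$ and edges $(h_i,h_j)$, $i<j$.
\item The two \emph{cascades} $D_k^+$ and $D_k^-$ have \emph{hubs}
$h_1,\ldots,h_k$ and, for $2\leq j\leq k$, a \emph{block} of vertices
$(j,i,c)$, where $1\leq i<j$ and $1\leq c\leq k$. Their edges are those
of the following paths. \emph{Line} $i$ starts in $h_i$ and visits
$(j,i,1),\ldots,(j,i,k)$, for $j=i+1,\ldots,k$ in turn. \emph{Column}
$c$ of block $j$ visits the vertices $(j,i,c)$ and then ends in $h_j$.
It visits them with $i$ increasing in $D_k^+$, and with $i$ decreasing
in $D_k^-$.
\end{enumerate}
In each family, every graph is a minor of the next one. (To remove a
column of a cylinder or a cascade, delete its edges and contract its
vertices.)

\section{Unavoidable Minors}

Paths and cycles are directed, a loop is a cycle, and ``disjoint'' means
vertex-disjoint. For $v\notin S$, we denote by $R(v,S)$ the set of
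vertices other than $v$ that have a path to $v$ avoiding $S$. A
\emph{fan} into $v$ is a set of paths of positive length that end in $v$
and are otherwise disjoint. A set is \emph{linked} to $v$ if it is the
set of first vertices of such a fan.

The sets linked to $v$ are the independent sets of a matroid on
$V\setminus\{v\}$ \cite{pe68}. By Menger's theorem, the rank of $X$ is
the least size of a set $S\not\ni v$ with $X\cap R(v,S)=\emptyset$.
Since a set and its closure have the same rank, we get the first of the
following three facts. The second one follows by greedy coloring, and
the third one is the theorem of Reed et al.\ \cite{rrst96}.
\begin{description}
\item[(F1)] If $X$ has rank $s$, there is a set $S\not\ni v$ of size $s$
such that $R(v,S)$ is disjoint from the closure of $X$.
\item[(F2)] A loopless graph with $k(2d+1)$ vertices and out-degrees at
most $d$ has $k$ pairwise non-adjacent vertices.
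\item[(F3)] There is a function $\tau$ such that every graph without $M$
disjoint cycles becomes acyclic after deleting at most $\tau(M)$
vertices.
\end{description}

Our first lemma untangles a fan from a family of cycles or paths. Fix a
graph $G$ and a vertex $v$. We treat two cases at once. In the first,
\emph{tracks} are cycles of $G-v$, and to \emph{reroute} a track is to
replace it with any track. In the second, $G$ is acyclic, tracks are
paths of $G-v$, possibly of length zero, and rerouting must preserve both
ends. A rerouting may leave a track unchanged.

Consider $k$ disjoint tracks and a fan of $k$ paths into $v$. They form
a \emph{$k$-star} if the $i$th path starts on the $i$th track and has no
other vertex on these tracks. They form a \emph{$k$-grid} if each path
intersects each track in one nonempty common subpath, all paths meet the
tracks in the same order, and all tracks meet the paths in the same order
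(the same cyclic order, for cycles).

\begin{lemma}
\label{lem:tracks}
For every $k\geq2$ there is $M(k)$ with the following property. If there
are $M(k)$ disjoint tracks and a fan into $v$ with a path starting on
each of them, then $k$ of the tracks can be rerouted to become the tracks
of a $k$-star or a $k$-grid.
\end{lemma}
Proof: Let $p=2k^2$, $m=k(2p+2)$ and $\ell=k+k^{2k+1}$. Let $w$ be large
in terms of $k$, as required in Step 2, and set $M(k)=mk(2w+1)$. We
assume that no $k$-star can be obtained.

\emph{Step 1: a minimal fan with many thick tracks.} Divide the tracks
into $k(2w+1)$ batches of size $m$. For each batch, among all fans of $m$
paths that start on its tracks, choose one with the fewest edges outside
all the $M(k)$ tracks. A track is \emph{thick} for this fan if it meets
at least $p$ of its paths, and \emph{thin} otherwise.

Fewer than $k(2p+1)$ paths of the fan meet a thin track. Otherwise,
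assign to each such path a thin track that it meets. By (F2), there are
$k$ paths whose tracks miss the other $k-1$ paths, and their final parts
give a $k$-star. Thus, each fan has $k$ paths that meet thick tracks
only.

Suppose that each fan has at most $w$ thick tracks. By (F2), there are
$k$ batches such that the $k$ paths just found for each of them miss the
tracks of the other $k-1$ batches. Shorten each of these paths to start
in its last vertex on a track of its own batch, and consider the union of
the shortened paths. In this graph each chosen batch contains $k$
vertices that form a set linked to $v$. By the augmentation property of
matroids, some set with one vertex from each chosen batch is linked to
$v$, too. No edge of the union enters a track of a chosen batch, so we
have a $k$-star. Hence, some fan has more than $w$ thick tracks, and we
fix that fan.

\emph{Step 2: separating the tracks.} The \emph{span} of a track on a
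path $Q$ of the fan is the shortest subpath of $Q$ containing all their
common vertices. We claim that an edge $e$ of $Q$ that lies on no track
belongs to fewer than $m$ spans. Let $H$ be the union of the fan and all
tracks. By minimality and Menger's theorem, some set $S\not\ni v$ of at
most $m-1$ vertices meets all paths in $H-e$ from the first vertices of
the fan to $v$. It has a vertex on each of the other $m-1$ paths, and so
none on $Q$. A track whose span contains $e$ leads from the part of $Q$
before $e$ to the part after $e$; for path tracks, this is because $G$ is
acyclic. Such a track must meet $S$, which proves the claim.

Suppose that the spans of $B$ and $B'$ on $Q$ intersect, and that the
span of $B$ starts later. The edge of $Q$ entering the span of $B$ lies
on no track, and belongs to the span of $B'$. Thus, for a given $B$,
there are fewer than $m^2$ such tracks $B'$, over all $Q$. By (F2), we
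can retain a fixed fraction of the thick tracks so that their spans on
every path are disjoint. By the pigeonhole principle, a fixed fraction of
those all meet the same $p$ paths. By repeated use of the
Erd\H{o}s--Szekeres theorem on monotone subsequences, we can arrange that
the order of spans on each of these paths is the order on the first one,
or its reverse. We keep half of the paths, all with the same order.

Consequently, if $w$ is large enough, we obtain $k^2$ paths and tracks
$B_1,\ldots,B_\ell$ whose spans on each of these paths are nonempty,
disjoint, and appear in the order $B_\ell,\ldots,B_1$.

\emph{Step 3: rerouting.} Initially, all the $k^2$ paths are
\emph{live}. For $i=1,\ldots,\ell$, reroute $B_i$ inside the union of
$B_i$ and its spans on live paths, so that the result $B_i'$ has the
fewest edges outside live paths. If $B_i'$ meets fewer than $k$ live
paths, call $i$ \emph{exceptional}, and declare these paths no longer
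live.

The tracks $B_i'$ are disjoint, since the spans are. If any path is live
at step $i$, then $B_i'$ meets a live path. Otherwise $B_i'$ would be
contained in $B_i$, and so equal to $B_i$, which meets all the paths.
Moreover, $B_i'$ intersects each live path $Q$ in at most one common
subpath. Indeed, let $x$ and $y$ be consecutive common vertices along
$Q$, and suppose that the part of $Q$ between them is not an edge of
$B_i'$. We can put this part in place of the part of $B_i'$ from $x$ to
$y$. The first edge removed lies on no live path, contrary to minimality.

Suppose that there are $k$ exceptional indices. Some path is live at each
of the first $k$ of them, as $(k-1)^2<k^2$. For each such $i$, choose a
path that was live at step $i$ and meets $B_i'$, and take its part
starting in its last vertex on $B_i'$. This part misses $B_j'$ for
exceptional $j<i$, because the path stayed live at step $j$. It misses
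$B_j'$ for $j>i$, by the order of spans. We would have a $k$-star.

So at least $k^{2k+1}$ indices are not exceptional. For each of them,
list $k$ of the live paths met by $B_i'$, in the order in which $B_i'$
meets them. There are at most $k^{2k}$ possible lists, so $k$ tracks have
the same list. With the paths on that list, they form a $k$-grid.
\hfill$\Box$

\smallskip
We first apply the lemma to cycles. Without large looped stars and
cylinders a graph may still have many disjoint cycles, but each single
vertex can be cheaply cut off from all of them.

\begin{lemma}
\label{lem:cycles}
For every $k\geq2$ there is $b$ such that, if neither $L_k$ nor $Z_k$ is
a minor of $G$, then every vertex $v$ has a set $S\not\ni v$ of size at
most $b$ for which $R(v,S)$ induces an acyclic graph.
\end{lemma}
Proof: Fix $v$, let tracks be cycles of $G-v$, and let $M=M(k)$. A
$k$-star yields $L_k$: contract all vertices except $v$ and the first
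vertices of the paths. A $k$-grid yields $Z_k$: shorten the paths to
start on the first track, and contract all vertices except $v$ and the
first vertices of the common subpaths. By Lemma~\ref{lem:tracks}, we
therefore cannot choose one vertex from each of $M$ disjoint tracks and
obtain a set linked to $v$. By augmentation, there are no $M$ disjoint
tracks whose vertex sets all have rank at least $M$.

Take a maximal sequence of tracks of rank less than $M$, each disjoint
from the closure of the union of its predecessors. Any choice of one
vertex from each of them is linked to $v$. Hence, there are fewer than
$M$ of them, and their union $X$ has rank less than $M^2$. By (F1), there
is $S_0$ of size less than $M^2$ such that $R(v,S_0)$ misses the closure
of $X$. By maximality, every cycle inside $R(v,S_0)$ has rank at least
$M$. So there are no $M$ disjoint such cycles and, by (F3), some set
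$S_1\subseteq R(v,S_0)$ of size at most $\tau(M)$ meets them all. We take
$S=S_0\cup S_1$. \hfill$\Box$

\smallskip
We turn to acyclic graphs. A sequence of vertices $v_1,\ldots,v_t$ is a
\emph{chain} of length $t$ if $\{v_1,\ldots,v_{j-1}\}$ is linked to
$v_j$, for every $j$. Subsequences of chains are chains. The fans for
different $j$ may intersect in an arbitrary way, and the next lemma
brings them to a standard form.

\begin{lemma}
\label{lem:chains}
For every $k\geq2$ there is $t$ such that every acyclic graph $G$ with a
chain of length $t$ has $D_k^0$, $D_k^+$ or $D_k^-$ as a minor.
\end{lemma}
Proof: Fix a topological order $<$ of $G$.

\emph{Step 1: cutting the graph into segments.} We proceed in stages.
After stage $j$ we have:
\begin{itemize}
\item vertices $h_1<\ldots<h_j$, and disjoint paths, called lines, that
start in them and use only vertices $\leq h_j$; the set of their last
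vertices is $X_j$;
\item a chain $W_j$ of vertices $>h_j$ such that $X_j$ is linked to every
member of $W_j$ in $G_j$, the graph obtained from $G$ by keeping only the
edges whose heads are $>h_j$.
\end{itemize}
Initially, $X_0=\emptyset$, $G_0=G$, and $W_0$ is the given chain.

For the next stage, split $W_j$ into consecutive parts $U,\{h\},U',W'$
with $|U|=|U'|=j+1$, and let $Y=X_j\cup\{h\}$. We claim that $Y$ is
linked in $G_j$ to every $u'\in U'$. Let $u'\notin S$ and $|S|\leq j$.
If $S$ has no vertex $\geq h$, a path from $h$ to $u'$ avoids $S$.
Otherwise, fewer than $j$ vertices of $S$ precede $h$. As $U$ is linked
to $u'$, some $u\in U$ has a path to $u'$ avoiding $S$. As $X_j$ is
linked to $u$ and $u<h$, some path from $X_j$ to $u$ avoids $S$ as well.
The claim follows by Menger's theorem.

Choose in $G_j$ a fan from $Y$ into each $u'\in U'$. Let $H$ be the
union of these fans and of the graph induced by the vertices $>h$. Then
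$Y$ is linked in $H$ to every $w\in W'$. Indeed, a set $S\not\ni w$ of
at most $j$ vertices misses a path from some $u'\in U'$ to $w$, and then
also a path of the fan into $u'$.

For each $w\in W'$, fix such a fan in $H$, and record the set formed by
the last vertex $\leq h$ of each of its paths. At most $(j+1)^2$ edges of
$H$ lead from a vertex $\leq h$ to a vertex $>h$. So at least
$|W'|/2^{(j+1)^2}$ vertices $w$ have the same record. They form
$W_{j+1}$, their record is $X_{j+1}$, and $h_{j+1}=h$. We extend the
lines along the initial parts of one of these fans, and start a new line
consisting of $h$. This restores the invariant. If $t$ is large, we can
perform any prescribed number of stages.

For $j\geq2$, let \emph{segment} $j$ be the union of the $j-1$ extensions
made at stage $j$ and of a fan from $X_{j-1}$ into $h_j$ in $G_{j-1}$.
The extensions avoid $h_j$, and we regard them as tracks, numbered as
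their lines. No edge of the segment enters $X_{j-1}$, and all its other
vertices lie in the interval $(h_{j-1},h_j]$.

\emph{Step 2: making the segments alike.} We color every set of indices
$i_1<\ldots<i_k<j$ according to what can be achieved by rerouting the
tracks $i_1,\ldots,i_k$ inside segment $j$, with $v=h_j$. The color is
$0$ if we can get a $k$-star. It is $+$ (respectively, $-$) if we can get
a $k$-grid whose paths avoid $X_{j-1}$ and meet the tracks in the
increasing (respectively, decreasing) order of indices. We break ties
arbitrarily, and use a fourth color if none of these applies.

Let $M=M(k^2+1)$. Every set of $M+1$ indices has a subset of one of the
first three colors. To see that, apply Lemma~\ref{lem:tracks} in the
segment of the largest index $j$. If it yields a star, we are done. If it
yields a grid, select $k$ tracks that are met in monotone order, and
shorten the paths to start on the first of them. Only the path that the
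tracks meet first can now contain a vertex of $X_{j-1}$, and we keep $k$
of the other paths.

By Ramsey's theorem, after sufficiently many stages there is a
monochromatic set $I$ of $\max(M+1,2k)$ indices. Its color $\epsilon$ is
$0$, $+$ or $-$. Let $J$ consist of the $k$ largest members of $I$. We
keep only the lines with indices in $J$. For each $j\in J$ but the least,
complete the members of $J$ below $j$ to $k$ indices with members of
$I\setminus J$, and take the corresponding star or grid in segment $j$.
Use its tracks with indices in $J$ in place of the original parts of
these lines, and forget its other tracks. In a star, keep the paths that
start on the retained tracks. In a grid, shorten all paths to start on
the first retained track.

Consider the union of the resulting lines and paths. Apart from the first
vertices of the retained tracks, everything taken from segment $j$ lies
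in $(h_{j-1},h_j]$. Thus, the lines are disjoint, and pieces from
different segments are joined only where a line starts or passes from one
track to the next. Contract all vertices except the $h_j$, $j\in J$, and,
in the grid case, the first vertices of the common subpaths. The result
is $D_k^\epsilon$. \hfill$\Box$

\smallskip
Finally, we show that an acyclic graph without long chains is shallow, in
the following sense. Let $U\subseteq V$. The \emph{$b$-height in $U$} of
a vertex $v\in U$ is the least $i\geq1$ such that, for some $S\not\ni v$
with $|S|\leq b$, all vertices of $U\cap R(v,S)$ have $b$-height in $U$
less than $i$. This is a recursive definition along a topological order.

\begin{lemma}
\label{lem:height}
Let $t\geq 1$ be fixed. If an acyclic graph with $n$ vertices has no
chain of length $t+1$, then all $t^2$-heights in $V$ are
$O(\log^{2t}n)$.
\end{lemma}
Proof: Let $\lambda=1+\lfloor\log_2 n\rfloor$, $\eta_0=0$ and
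$\eta_d=1+\lambda^2\eta_{d-1}$. Let $F(A)$ be the set of vertices to
which $A$ is linked. We prove by induction on $d$ that, if $A$ is the
vertex set of a chain of length $t-d$, then all $dt$-heights in $F(A)$
are at most $\eta_d$. The lemma is the case $d=t$, where $F(\emptyset)=V$.
For $d=0$, the set $F(A)$ is empty.

Let $d\geq1$, $U=F(A)$ and $\eta=\eta_{d-1}$. For $a,u\in U$, we write
$a\prec u$ if $A\cup\{a\}$ is linked to $u$, and we set
$\dn u=\{a\in U: a\prec u\}$. The relation $\prec$ is transitive. Indeed,
let $a\prec u\prec v$, $v\notin S$ and $|S|\leq|A|$. Some path from
$A\cup\{u\}$ to $v$ avoids $S$. If it starts in $u$, we can precede it
with a path from $A\cup\{a\}$ to $u$ avoiding $S$. So $a\prec v$, by
Menger's theorem. Next, by (F1), every $u\in U$ has a set $S_u$ of size
$|A|\leq t$ such that
\begin{equation}
\label{eq:down}
U\cap R(u,S_u)\subseteq\dn u.
\end{equation}

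From now on, ``height'' means $dt$-height in $U$. We show by induction on
$i$ that $|\dn v|<2^i$ implies that the height of $v$ is at most
$\gamma_i=1+i\lambda\eta$. The case $i=\lambda$ is what we need, and the
case $i=0$ follows from (\ref{eq:down}).

Let $2^i\leq|\dn v|<2^{i+1}$. Call $u\in\dn v\cup\{v\}$ \emph{heavy} if
$|\dn u|\geq2^i$. For a heavy $u$, the set $\dn u$ is contained in
$\dn v$ and comprises more than half of it. Thus, for any nonempty set of
heavy vertices, some $a\in\dn v$ is below more than half of them.
Choosing greedily, we find $a_1,\ldots,a_s$, with $s\leq\lambda$, such
that every heavy $u$ is above some $a_j$. Let $j(u)$ be the least such
$j$, and let $\delta(u)$ be the $(d-1)t$-height of $u$ in
$F(A\cup\{a_{j(u)}\})$, witnessed by a set $S_u'$. Since $a_{j(u)}$
extends the chain $A$, we have $1\leq\delta(u)\leq\eta$.

We claim that the height of every heavy $u$ is at most
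\begin{equation}
\label{eq:bound}
\gamma_i+(s-j(u))\eta+\delta(u).
\end{equation}
We argue along a topological order, and use the set $S_u\cup S_u'$, which
has at most $dt$ elements. Let $u'\in U\cap R(u,S_u\cup S_u')$. By
(\ref{eq:down}), $u'\prec u$. If $u'$ is not heavy, its height is at most
$\gamma_i$. If it is heavy, then $j(u')\geq j(u)$ by transitivity, and in
the case of equality $\delta(u')<\delta(u)$ by the choice of $S_u'$. In
every case, the height of $u'$ is less than (\ref{eq:bound}). This proves
the claim. As $v$ is heavy, its height is at most
$\gamma_i+s\eta\leq\gamma_{i+1}$. \hfill$\Box$

\section{Complexity}

For a class $\cC$ of graphs, let $\EX(\cC)$ be the problem to decide
whether an input $T$ with $G(T)\in\cC$ has an epistemic $\cS$-model. The
condition $G(T)\in\cC$ is a promise, so we need not assume that $\cC$ is
decidable. Hardness refers to polynomial-time many-one reductions all of
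whose outputs keep the promise. We write $n$ for the size of the input.
Recall that $r=2$ for stable models of theories or programs, and $r=1$ in
the other cases.

\begin{theorem}
\label{thm:main}
Let $\cC$ be a closed class of graphs.
\begin{enumerate}
\item If $\cC$ contains all $L_k$ or all $Z_k$, then $\EX(\cC)$ is
$\Sigma_{r+1}^P$-complete.
\item Otherwise, if $\cC$ contains all $D_k^0$, all $D_k^+$ or all
$D_k^-$, then $\EX(\cC)$ is $\Delta_{r+1}^P$-complete.
\item Otherwise, there is $d$ such that $\EX(\cC)$ can be solved in
polynomial time with $O(\log^d n)$ calls to a $\Sigma_r^P$-oracle.
\end{enumerate}
\end{theorem}
Proof: By Proposition~\ref{prop:net}, we may consider instead the
existence of solutions of networks on graphs from $\cC$.

(1) For membership, we guess a solution and check it with a
$\Sigma_r^P$-oracle. For hardness, we reduce from the truth of
$\exists y_1\ldots y_k\,\psi$, where $\psi$ is a $\Pi_r$-condition. On
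$L_k$, we use the equations $x_{a_i}=x_{a_i}$ and
$x_o=\psi(x_{a_1},\ldots,x_{a_k})$, and let $g=x_o$.

For cylinders, we add dummy variables so that $k\geq2$ is a power of 2.
On $Z_k$ we use the equations
\[
x_{i,c}=x_{i,c-1}+x_{i-1,c}\pmod 2,
\]
where $x_{0,c}=0$. Let $x_i$ be the vector $(x_{i,c})_{c\in\mathbb{Z}_k}$
and let $\sigma$ be the cyclic shift. The equations say that
$x_{i-1}=(1+\sigma)x_i$, for $1\leq i\leq k$. Modulo 2, we have
$(1+\sigma)^k=1+\sigma^k=0$. Hence, every value of $x_k$ extends to an
assignment satisfying them. It remains to add the equation
$x_o=\psi(x_k)$ and let $g=x_o$.

(2) For some $k$, the class $\cC$ contains neither $L_k$ nor $Z_k$. Let
$b$ be the constant from Lemma~\ref{lem:cycles}. For each vertex $v$, we
find by exhaustive search a set $S_v$ as in that lemma. All in-neighbors
of $v$ and of the vertices of $R(v,S_v)$ lie in
$R(v,S_v)\cup S_v\cup\{v\}$. For each of the at most $2^{b+1}$
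assignments to $S_v\cup\{v\}$, we use the oracle to evaluate the
equations of $R(v,S_v)$ in a topological order. This gives an assignment
$\beta$ to $N(v)$, and we put the pair $(\beta,f_v(\beta))$ on a list
$\Lambda_v$.

An assignment $x$ satisfies all equations if and only if
$(x|_{N(v)},x_v)\in\Lambda_v$ for every $v$. The ``if'' part is clear.
For the other, consider the evaluation that started with the values of
$x$ on $S_v\cup\{v\}$. Thus, one more $\Sigma_r^P$ query finishes the
computation: is there $x$ that agrees with all the lists and satisfies
$g$? This proves membership.

For hardness, consider a polynomial-time machine with a
$\Pi_r^P$-oracle. We may assume that on a given input it asks exactly $k$
queries, where $k$ is a polynomial in the input length, and that the last
answer is its verdict. The answers satisfy
$y_j=\psi_j(y_1,\ldots,y_{j-1})$, for some $\Pi_r$-conditions $\psi_j$
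computable in polynomial time. Together with $g=x_{h_k}$, this is a
network on $D_k^0$.

On $D_k^+$ or $D_k^-$, we let every block vertex compute the sum modulo 2
of its in-neighbors. It suffices to show that the values of
$h_1,\ldots,h_{j-1}$ can be recovered in polynomial time from those of
the in-neighbors of $h_j$. Then $h_j$ can recover them and apply
$\psi_j$.

Number the rows of block $j$ by $1,\ldots,j-1$, in the order in which the
columns visit them. Let $z_{s,c}$ be the value in row $s$ and column $c$,
let $z_{s,0}$ be the value entering row $s$ along its line, and let
$z_{0,c}=0$. Then
\[
z_{s,c}+z_{s,c-1}+z_{s-1,c}=0\pmod 2
\qquad(1\leq s<j,\ 1\leq c\leq k).
\]
The hub $h_j$ sees the last row in columns $1,\ldots,k$. The values of
row $s$ in columns $c,\ldots,k$ determine those of row $s-1$ in columns
$c+1,\ldots,k$. Since $j\leq k$, we obtain all of column $k$. Each column
determines the preceding one, so we obtain column 0. It consists of the
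value of $h_{j-1}$ and, if $j>2$, of the last column of block $j-1$. We
continue backwards through the blocks in the same way.

(3) For some $k$, none of the five graphs with index $k$ is in $\cC$. By
Lemma~\ref{lem:chains}, there is $t$ such that no acyclic subgraph of a
member of $\cC$ has a chain of length $t$. We show that the algorithm
from (2) can be run in $O(\log^{2t}n)$ rounds of parallel queries. Its
polynomially many evaluations of acyclic systems are independent of each
other, so it is enough to treat one of them. In the next paragraph,
in-neighbors, heights and the sets $R(u,S)$ refer to the acyclic graph of
that system, and all variables outside it are fixed.

Let $x$ be the unique assignment satisfying the system. Since $t$ is a
constant, we can compute all $t^2$-heights, and sets witnessing them, in
polynomial time. In round $i$ we build, for every vertex $u$ of height
$i$, a table of correct values of $f_u$ that includes the argument
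$x|_{N(u)}$. Let $S$ witness the height of $u$. For each assignment to
$S$, we try to evaluate $R(u,S)$ in a topological order using only the
tables from earlier rounds. We abandon the attempt if an entry is
missing. Each completed attempt gives an argument of $f_u$, which we
submit to the oracle in round $i$. By induction, the attempt that starts
with $x|_S$ is completed and gives $x|_{N(u)}$. After the last round, we
read $x$ off the tables. By Lemma~\ref{lem:height}, there are
$O(\log^{2t}n)$ rounds. Two more rounds produce the lists $\Lambda_v$ and
the final answer.

Each round can be replaced by $O(\log n)$ calls, by a well-known counting
argument \cite{he89,cs96}. Phrase all queries as $\Sigma_r^P$ questions,
and suppose that we know the number of positive answers in each round
before round $i$. A $\Sigma_r^P$ computation can replay those rounds by
guessing, in each of them, that many queries and verifying that their
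answers are positive. Only the correct guesses pass. Hence, whether round
$i$ has at least $s$ positive answers is a $\Sigma_r^P$ question, and we
find their number by binary search. The number for the last round is the
verdict. Thus, $d=2t+1$ suffices. \hfill$\Box$

\begin{remark}
Cylinders are planar. By the proof of (1), $\Sigma_{r+1}^P$-hardness
holds already for programs whose dependency graphs are planar, have no
loops, and have only one vertex of in-degree greater than 2. If
\emph{all} in-degrees are bounded, we can take $S_v=N(v)\setminus\{v\}$,
and $O(\log n)$ oracle calls suffice. The cascades $D_k^+$ are planar,
too: draw line $i$ at height $i$ and the columns vertically. Hence, the
problem is $\Delta_{r+1}^P$-complete for planar acyclic graphs. The same
is true, for every fixed $b$, of the graphs that become acyclic after
deleting at most $b$ vertices.
\end{remark}

The exponent in the third case depends on the class. Our last result
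shows that computations with any given exponent can be encoded within
that case.

\begin{theorem}
\label{thm:exp}
For every $d\geq1$ there is a closed class $\cC$ falling under case (3)
of Theorem~\ref{thm:main} such that $\EX(\cC)$ is hard for polynomial
time with $O(\log^d n)$ calls to a $\Sigma_r^P$-oracle.
\end{theorem}
Proof: Let $\cC$ consist of the acyclic graphs with no chain longer than
$2d+1$. It is closed: if $v$ is contracted into $u$, a fan in the new
graph lifts to the old one, as at most one of its paths leaves $u$. The
graphs $L_k$ and $Z_k$ have cycles. In $D_k^0$, $D_k^+$ and $D_k^-$, the
vertices $h_1,\ldots,h_k$ form a chain. In a cascade, a fan into $h_j$
follows the lines to block $j$, and leaves row $s$ along column $j-s$,
with rows numbered as in the previous proof. So $\cC$ falls under case
(3).

Consider systems $y_i=\psi_i(y_1,\ldots,y_{i-1})$, $1\leq i\leq q$, of
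$\Pi_r$-conditions that may contain additional parameters. We say that an
acyclic graph with a unique sink \emph{handles} $q$ queries if, for every
such system and every $j\leq q$, we can give its vertices equations,
which may also contain the parameters, so that the sink takes the value
$y_j$. A single vertex handles one query.

Suppose that $G$ handles $q$ queries and has no chain longer than $\ell$.
Let $H_1=G$. To form $H_{i+1}$, take a \emph{top} copy of $G$ and $iq$
copies of $H_i$, and add edges from the sinks of the latter to all
vertices of the top copy. Then $H_{i+1}$ handles $(i+1)q$ queries. The
copies of $H_i$ compute $y_1,\ldots,y_{iq}$, and the top copy treats
these values as parameters. (If $j\leq iq$, its sink just copies $y_j$.)

By induction, $H_{i+1}$ has no chain longer than $\ell+1$. A chain that
misses the top copy lies in one copy of $H_i$. Any other chain ends in
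the top copy, and its members there form a chain of $G$. Its remaining
members lie in one copy of $H_i$, and all their paths to the last member
pass through the sink of that copy. So there is at most one of them.

The graph $H_s$ handles $sq$ queries and has at most $(sq)^s|G|$
vertices. Starting with a single vertex and applying this construction
$2d$ times, we get a graph in $\cC$ that handles $s^{2d}$ queries and has
at most $s^{4d^2s}$ vertices. To simulate a machine that asks at most
$c\log^d n$ queries, the last of which gives its verdict, we take
$s=c\lceil\sqrt{\log n}\,\rceil$, with $c$ a positive integer, and let
$g$ be the value of the sink. The graph and its equations can be
constructed in polynomial time, and Proposition~\ref{prop:net} completes
the proof. \hfill$\Box$

\section{Discussion}

Within closed classes, there are just two ways for dependencies among
modal atoms to take the existence problem beyond $\Delta_{r+1}^P$. A
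looped star contains many independent self-supporting modal atoms, and
one modal atom that inspects them all. This is the mechanism behind the
reductions in \cite{tr11}. In a cylinder, the cycles cannot be inspected
along separate routes, but the same information reaches the inspecting
atom in coded form. At the next boundary, cascades are related to
transitive tournaments in a similar way.

Our proofs use the semantics only through Proposition~\ref{prop:net}. In
particular, for $r=1$ and after complementing all variables, acyclic
networks in which $g$ is the value of one vertex are query graphs of the
kind studied in \cite{go95,gr22}. So, on every closed class of acyclic
graphs, evaluating NP query graphs is $\Delta_2^P$-complete or needs only
polylogarithmically many queries in polynomial time.

Some questions remain. We have not determined the exact number of oracle
calls for individual classes of the third type, and the exponents we
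obtain from Ramsey's theorem are very large. We have also not considered
later semantics of epistemic specifications, such as that of
\cite{se16}, whose maximality condition is not part of our networks.

{\small
\begin{thebibliography}{99}

\bibitem{Gelfond91}
Gelfond, M.: Strong introspection.
In: Proceedings of AAAI 1991 (1991) 386--391

\bibitem{tr11}
Truszczy\'nski, M.: Revisiting epistemic specifications.
In: Logic Programming, Knowledge Representation, and Nonmonotonic
Reasoning. Volume 6565 of LNCS, Springer (2011). arXiv:1108.3279

\bibitem{se16}
Shen, Y.D., Eiter, T.: Evaluating epistemic negation in answer set
programming. Artificial Intelligence \textbf{237} (2016) 115--135

\bibitem{efhw24}
Eiter, T., Fichte, J.K., Hecher, M., Woltran, S.: Epistemic logic
programs: non-ground and counting complexity.
In: Proceedings of IJCAI 2024 (2024). arXiv:2503.04731

\bibitem{hmw20}
Hecher, M., Morak, M., Woltran, S.: Structural decompositions of
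epistemic logic programs.
In: Proceedings of AAAI 2020 (2020). arXiv:2001.04219

\bibitem{fh23}
Fandinno, J., Hecher, M.: Treewidth-aware complexity for evaluating
epistemic logic programs. In: Proceedings of IJCAI 2023 (2023)

\bibitem{cff21}
Cabalar, P., Fandinno, J., Fari\~nas del Cerro, L.: Splitting epistemic
logic programs. Theory and Practice of Logic Programming \textbf{21}
(2021). arXiv:1812.08763

\bibitem{nr94}
Niemel\"a, I., Rintanen, J.: On the impact of stratification on the
complexity of nonmonotonic reasoning.
Journal of Applied Non-Classical Logics \textbf{4} (1994)

\bibitem{go95}
Gottlob, G.: NP trees and Carnap's modal logic.
Journal of the ACM \textbf{42} (1995) 421--457

\bibitem{gr22}
Gharibian, S., Rudolph, D.: On polynomially many queries to NP or QMA
oracles. In: Proceedings of ITCS 2022 (2022). arXiv:2111.02296

\bibitem{ko08}
Kosub, S.: Dichotomy results for fixed-point existence problems for
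Boolean dynamical systems.
Mathematics in Computer Science \textbf{1} (2008). arXiv:0801.3802

\bibitem{rrst96}
Reed, B., Robertson, N., Seymour, P., Thomas, R.: Packing directed
circuits. Combinatorica \textbf{16} (1996) 535--554

\bibitem{kk15}
Kawarabayashi, K., Kreutzer, S.: The directed grid theorem.
In: Proceedings of STOC 2015 (2015) 655--664

\bibitem{acly00}
Ahlswede, R., Cai, N., Li, S.Y.R., Yeung, R.W.: Network information flow.
IEEE Transactions on Information Theory \textbf{46} (2000) 1204--1216

\bibitem{fer05}
Ferraris, P.: Answer sets for propositional theories.
In: Proceedings of LPNMR 2005. Volume 3662 of LNAI, Springer (2005)
119--131

\bibitem{tr10}
Truszczy\'nski, M.: Reducts of propositional theories, satisfiability
relations, and generalizations of semantics of logic programs.
Artificial Intelligence \textbf{174} (2010) 1285--1306

\bibitem{eg95}
Eiter, T., Gottlob, G.: On the computational cost of disjunctive logic
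programming: propositional case.
Annals of Mathematics and Artificial Intelligence \textbf{15} (1995)
289--323

\bibitem{pe68}
Perfect, H.: Applications of Menger's graph theorem.
Journal of Mathematical Analysis and Applications \textbf{22} (1968)
96--111

\bibitem{he89}
Hemachandra, L.A.: The strong exponential hierarchy collapses.
Journal of Computer and System Sciences \textbf{39} (1989) 299--322

\bibitem{cs96}
Castro, J., Seara, C.: Complexity classes between $\Theta_k^P$ and
$\Delta_k^P$. RAIRO Theoretical Informatics and Applications
\textbf{30} (1996) 101--121

\end{thebibliography}
}
\end{document}
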